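# A Short Proof and a Correction of the Recoverability Theorem for Tree Structured Markov Random Fields under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery of a tree-structured Markov random field whose variables are seen through $k$-ary symmetric channels with unknown error probabilities. Katiyar, Basu, Shah and Caramanis use a matrix quadratic to define a class of candidate trees. Their main theorem states that this class can be recovered, and that each of its members explains the observations. We give a short, self-contained proof of the recovery statement in full generality. The idea is to replace the marginals in the information distance by matrices that already occur in the quadratic, which cancels the noise exactly. The second statement is false as written, and we give a counterexample on three binary variables. We prove the matrix identities that underlie it and determine exactly when it holds. A leaf can take the place of its parent if and only if its observation is an admissible symmetric corruption of that parent, up to a relabeling of the states.

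## 1 Introduction

A tree-structured Markov random field (MRF) can be learned from clean samples by the Chow-Liu algorithm [6]. When each variable is corrupted at its own unknown rate, different trees can produce the same observations. One then asks how much of the tree the observations determine.

Katiyar, Basu, Shah and Caramanis [8] study this question for the $k$-ary symmetric channel. To a leaf, its parent and a third node they attach a quadratic equation with matrix coefficients. They write $\mathcal T^{sub}_{T^*}$ for the trees obtained from the true tree $T^*$ by letting leaves whose equation has an admissible root trade places with their parents. Their main result, Theorem 1 of [8], makes three claims:

- **(K1)** The equation of such a leaf does not depend on the third node.
- **(K2)** The law of the observations determines $\mathcal T^{sub}_{T^*}$.
- **(K3)** Every tree in $\mathcal T^{sub}_{T^*}$ carries an MRF that produces the observed law through suitable symmetric channels.

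This paper makes the following contributions.

1. **A Short Proof of Recoverability:** We prove (K1) and (K2) at full strength (*Theorem 1(a),(b)*). One observable matrix $G_i$ per node both removes the noise from the information distance and decides the quadratic. The proof needs no quartets, no induction and no tree reconstruction theorem.

2. **A Counterexample:** Claim (K3) cannot be proved, because it is false. It fails even if only the pairwise marginals have to be reproduced (*Theorem 2*).

3. **The Corrected Characterization:** The argument for (K3) in [8] verifies certain pairwise matrix identities, and we prove these for every tree in $\mathcal T^{sub}_{T^*}$ (*Theorem 1(c)*). We then give a necessary and sufficient condition for such a tree to satisfy (K3) itself (*Theorem 1(d)*).

Like the theorem of [8], our results concern the exact law of the observations. We do not revisit the finite sample bounds of that paper.

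## 2 Related Work

Three lines of work are relevant. Statements from [3, 8, 10] are quoted from the arXiv versions.

**Tree Models under Unknown Noise:** Recovery up to exchanges of leaves with their parents was proved for Gaussian models in [9] and for Ising models in [10], and the sample complexity was improved in [15]. The proof in [8] classifies sets of four nodes as stars or non-stars. It then imports from [9] the argument that assembles these classifications into a tree, and treats the quadratic separately. We take from [8] the quadratic and the idea of giving a displaced parent zero noise. The identity in our Lemma 1(i) also appears there, case by case, in Appendices C and F.

**Latent Trees and Additive Distances:** The shortest earlier route that we know to recovery up to leaf exchanges is due to Casanellas, Garrote-López and Zwiernik [3]. They attach the observations to the tree as new leaves, suppress the nodes of degree two, and invoke the identifiability theory of Chang [4] and Buneman [2]. Their argument treats general channels and does not address $\mathcal T^{sub}_{T^*}$. Our Lemma 1 replaces both the reduction and the cited theorems by a determinant computation.

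The ingredients of that computation are classical. The information distance is due to Lake [12] and Steel [14], and distances to the meeting point of three nodes are used in [5, 16]. Our choice of $G_i$ is a matrix form of the limb length formula of phylogenetics [7]. Dividing by it is analogous to Spearman's correction for attenuation [13]. Our observation is that one such correction finishes the present problem, because every internal node has an observation of its own.

**Three-Way Decompositions:** Under rank conditions, three conditionally independent views of a hidden variable determine their channels up to relabeling [4, 11]. The determinant method for showing this goes back to latent structure analysis [1]. We use it in Theorem 1(d) and include its short proof.

## 3 Problem Setup

Let $\mathbf X=[X_1,\dots,X_n]$, with $n\ge3$, have coordinates in $\mathcal S=\{1,\dots,k\}$, where $k\ge 2$. We assume that $\mathbf X$ is Markov on a tree $T^*$, meaning that its PMF is a root marginal times one conditional PMF per edge. Independently at each node, $X_i$ is replaced with probability $q_i$ by a uniform element of $\mathcal S$. The result is the observed vector $\mathbf X'$.

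**Matrix and Distance Notation:** We write $P_{Y,Z}$ for a joint PMF matrix, $P_{Y|Z}$ for a conditional PMF matrix with columns summing to one, and $P_Y=P_{Y,Y}$ for a diagonal marginal matrix. The subscripts $i$ and $i'$ stand for $X_i$ and $X_i'$. Let $O$ be the all-ones matrix and put
$$E(x)=(1-x)I+\tfrac xkO,\qquad E_i=E(q_i).$$
Then $\det E(x)=(1-x)^{k-1}$, and for $i\ne j$,
$$P_{i',j'}=E_iP_{i,j}E_j,\qquad P_{i'}=(1-q_i)P_i+\tfrac{q_i}kI. \tag{1}$$
The information distance is
$$d_{i,j}=-\log\frac{|\det P_{i,j}|}{\sqrt{\det P_i\,\det P_j}}. \tag{2}$$
We use the three assumptions of [8], the first two only in qualitative form.

**Assumption 1.** Each $X_i$ takes every value with positive probability.

**Assumption 2.** On every edge, $0<d_{i,j}<\infty$.

**Assumption 3.** For a given $q_{max}<1$, every $q_i$ lies in $[0,q_{max}]$.

A *model* on a tree is a vector that is Markov on that tree, together with error probabilities in $[0,q_{max}]$. It is *regular* if Assumptions 1 and 2 hold. It *explains* $\mathbf X'$ if its noisy output has the law of $\mathbf X'$.

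If $Y\perp Z\mid W$ and $P_W$ is invertible, then
$$P_{Y,Z}=P_{Y|W}P_WP_{Z|W}^T=P_{Y,W}P_W^{-1}P_{W,Z}. \tag{3}$$
Taking determinants shows that $d$ adds along the paths of $T^*$. Hence $0<d_{i,j}<\infty$ for all $i\neq j$, and all the matrices $P_{i,j}$, $P_{i'|j}$ and $P_{i',j'}$ are invertible.

**Definition 1.** Let $\pi(i)=i$ if $i$ is an internal node, and let $\pi(i)$ be the parent (the unique neighbor) of $i$ if $i$ is a leaf. A **cluster** is a fiber of $\pi$, that is, an internal node together with its adjacent leaves, if any. The **cluster tree** joins two clusters when their internal nodes are adjacent. We write $B_i=P_{i'|\pi(i)}$.

Choose one *center* in each cluster, join the centers of adjacent clusters, and join every other node to the center of its cluster. The trees obtained in this way form the class $\mathcal T_{T^*}$ of [8, 9]. A leaf of $T^*$ that is chosen as a center is called *promoted*.

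## 4 Identifiability Results

We proceed in three steps: (i) remove the noise from the distance, which yields the cluster tree, (ii) factor the quadratic, and (iii) decide which nodes can be centers. Complete proofs are in the appendices.

### 4.1 Recovering the cluster tree

The *median* of three distinct nodes is the unique node of $T^*$ on all three paths between them. It is internal, since a leaf can lie on a path only as an endpoint. For distinct $i,j,l$, define the observable matrix
$$G_i^{j,l}=P_{i',l'}P_{j',l'}^{-1}P_{j',i'}. \tag{4}$$
For each $i$, let $G_i$ be one of the matrices $G_i^{j,l}$ of largest determinant.

**Lemma 1.** *Under Assumptions 1–3, the following hold.*

*(i) If $m$ is the median of $i,j,l$, then $G_i^{j,l}=P_{i'|m}P_mP_{i'|m}^T$.*

*(ii) For every node, $G_i=B_iP_{\pi(i)}B_i^T$.*

*(iii) For $i\ne j$,*
$$\hat d_{i,j}:=-\log\frac{|\det P_{i',j'}|}{\sqrt{\det G_i\,\det G_j}}=d_{\pi(i),\pi(j)}. \tag{5}$$
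*Consequently, the pairwise PMFs of $\mathbf X'$ determine the clusters and the cluster tree.*

*Proof Idea.* The determinant of $G_i^{j,l}$ decreases as the median moves away from $i$, and the nearest possible median is $\pi(i)$. The unknown factors $B_i$ and $B_j$ then cancel in (5). See Appendix A.

### 4.2 The quadratic for three nodes

The quadratic of [8, Equations (6) and (7)], with $i$ as the candidate middle node, is
$$Q_i^{j,l}(x)=\frac{x^2}{k^2}(O-kI)-\frac xk\,(OP_{i'}+P_{i'}O-kP_{i'}-I)+G_i^{j,l}-P_{i'}. \tag{6}$$
Put $D_i(x)=(P_{i'}-\frac xkI)/(1-x)$. By (1), this is the marginal that $X_i$ would need to have if its error probability were $x$. A direct expansion (Appendix B) gives, for $x<1$,
$$Q_i^{j,l}(x)=G_i^{j,l}-E(x)D_i(x)E(x). \tag{7}$$

### 4.3 The characterization for an arbitrary tree

Let $b$ be a leaf of $T^*$ with parent $a$.

- As in [8], $b\in\mathcal L^{sub}$ if $Q_b^{a,c}(x)=0$ for some $x\in[0,q_{max}]$, where $c$ is a third node.
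- We put $b\in\mathcal L^{sym}$ if $P_{b'|a}=E(x)\Pi$ for some $x\in[0,q_{max}]$ and some permutation matrix $\Pi$.

Let $\mathcal T^{sub}_{T^*}$ and $\mathcal T^{sym}_{T^*}$ consist of the trees in $\mathcal T_{T^*}$ whose promoted leaves all lie in $\mathcal L^{sub}$ and in $\mathcal L^{sym}$, respectively.

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

*(a) For every leaf $b$ with parent $a$, the quadratic $Q_b^{a,c}$ does not depend on $c$.*

*(b) The pairwise PMFs of $\mathbf X'$ determine $\mathcal T^{sub}_{T^*}$. This class contains the tree of every regular model whose output has these pairwise PMFs.*

*(c) For every $\tilde T\in\mathcal T^{sub}_{T^*}$ there are $\tilde q_i\in[0,q_{max}]$ such that the matrices $\tilde P_i=D_i(\tilde q_i)$ and $\tilde P_{i,j}=E(\tilde q_i)^{-1}P_{i',j'}E(\tilde q_j)^{-1}$ satisfy*
$$\tilde P_{j,l}=\tilde P_{j,i}\tilde P_i^{-1}\tilde P_{i,l} \tag{8}$$
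*whenever $i$ lies strictly between $j$ and $l$ in $\tilde T$.*

*(d) We have $\mathcal T^{sym}_{T^*}\subseteq\mathcal T^{sub}_{T^*}$. A tree $\tilde T\in\mathcal T_{T^*}$ carries a model that explains $\mathbf X'$ if and only if $\tilde T\in\mathcal T^{sym}_{T^*}$. This model can be taken regular if $q_a>0$ for the parent $a$ of each promoted leaf.*

*Proof Idea.* Parts (a)–(c) are read off from Lemma 1 and (7). For (d), the law of three observations fixes the columns of $P_{b'|a}$ up to order, and a model centered at $b$ forces them to be the columns of a symmetric channel. Conversely, if they have this form, a relabeled copy of $X_a$ can serve as the new variable at $b$. See Appendix C.

**Remarks:** (i) Parts (a) and (b) contain (K1) and (K2). Part (d) says that (K3) holds exactly when $\mathcal L^{sub}=\mathcal L^{sym}$.

(ii) Appendix C of [8] passes from identities of the form (8) to the existence of random variables. This is the step that fails, since the matrices $\tilde P_{i,j}$ can have negative entries.

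(iii) Suppose every parent of a leaf has positive noise. By (b) and (d), the trees that carry a regular model explaining $\mathbf X'$ are then exactly those in $\mathcal T^{sym}_{T^*}$.

### 4.4 Examples

We have $E(x)E(y)=E(1-(1-x)(1-y))$. Therefore a leaf $b$ with parent $a$ lies in $\mathcal L^{sym}$ if and only if
$$P_{b|a}=E(1-\alpha)\Pi\quad\text{with}\quad(1-q_b)\alpha\ge1-q_{max}$$
for some $\alpha$ and some permutation matrix $\Pi$. When the marginals are uniform, Lemma 1(i) and (7) reduce the equation $Q_b^{a,c}(x)=0$ to $B_bB_b^T=E(x)^2$.

**Symmetric models:** Suppose the marginals are uniform and every edge matrix has the form $E(1-\alpha)$ with $0<\alpha<1$. Then $B_b=E(y)$ for some $y\in[0,1)$, and the only root below $1$ is $x=y$. Thus $\mathcal L^{sub}=\mathcal L^{sym}$, and (K1)–(K3) all hold.

**Circulant models with $k=3$:** Suppose the marginals are uniform and $P_{b|a}$ is circulant. Then $B_bB_b^T$ is symmetric, circulant, stochastic and positive definite, so it equals $E(x)^2$ for some $x\in[0,1)$. This is the root found in [8, Theorem 3]. However, a column of $E(1-\alpha)\Pi$ has at most two distinct entries. If a column of $P_{b|a}$ has three, then no tree that promotes $b$ explains $\mathbf X'$, despite the root.

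**A binary counterexample:** Claim (K3) fails in the smallest case, even for pairwise marginals.

**Theorem 2.** *Let $k=2$, let $T^*$ be the chain $2-1-3$, and let $X_1$ be uniform. Take*
$$P_{2|1}=\frac1{16}\begin{pmatrix}15&7\\1&9\end{pmatrix},\qquad P_{3|1}=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad q_1=q_2=q_3=\frac15,\qquad q_{max}=\frac34.$$
*Then Assumptions 1–3 hold and the chain $1-2-3$ belongs to $\mathcal T^{sub}_{T^*}$. No vector that is Markov on this chain reproduces the pairwise PMFs of $\mathbf X'$, for any error probabilities in $[0,1]$.*

The proof is in Appendix D. The example also contradicts [10, Theorem 2], which permits nonzero means. Ising models without an external field have edge matrices $E(1-\alpha)\Pi$, so this obstruction does not arise for them.

## A Proof of Lemma 1

**(i)** Given $X_m$, the observations $X_i',X_j',X_l'$ are independent. With $A_r=P_{r'|m}$, Equation (3) gives
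$$G_i^{j,l}=(A_iP_mA_l^T)(A_jP_mA_l^T)^{-1}(A_jP_mA_i^T)=A_iP_mA_i^T.$$

**(ii)** Since $m$ is internal, the path from $i$ to $m$ contains $\pi(i)$. Hence $A_i=B_iP_{\pi(i),m}P_m^{-1}$, and (2) yields
$$\det G_i^{j,l}=(\det B_i)^2\,\det P_{\pi(i)}\;e^{-2d_{\pi(i),m}}.$$
The median $m=\pi(i)$ does occur. If $i$ is internal, take $j,l$ to be two of its neighbors. If $i$ is a leaf, take its parent and any third node. So the maximizing pairs are exactly those with $m=\pi(i)$, and (ii) follows from (i).

**(iii)** Given the internal variables, the observations are independent, and $X_i'$ is drawn from $X_{\pi(i)}$ through $B_i$. Thus $P_{i',j'}=B_iP_{\pi(i),\pi(j)}B_j^T$ for $i\ne j$. By (ii), the factors $|\det B_i|$ and $|\det B_j|$ cancel in $\hat d_{i,j}$, which proves (5).

Edge lengths are positive, so $i$ and $j$ share a cluster exactly when $\hat d_{i,j}=0$. For the same reason, $d_{u,v}+d_{v,w}=d_{u,w}$ exactly when $v$ lies on the path from $u$ to $w$. Hence two distinct clusters, containing $i$ and $j$, are adjacent exactly when no node $l$ in a third cluster satisfies $\hat d_{i,l}+\hat d_{l,j}=\hat d_{i,j}$. ∎

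## B Derivation of Equation (7)

Write $P=P_{i'}$ and $D=D_i(x)$. The matrix $D$ is diagonal with trace one, so $ODO=O$. Using $(1-x)D=P-\frac xkI$, we get
$$\begin{aligned}
E(x)DE(x)&=(1-x)\left(P-\tfrac xkI\right)+\tfrac xk\left(OP+PO-\tfrac{2x}kO\right)+\tfrac{x^2}{k^2}O\\
&=P+\tfrac xk(OP+PO-kP-I)-\tfrac{x^2}{k^2}(O-kI).
\end{aligned}$$
Subtracting this from $G_i^{j,l}$ gives (6). ∎

## C Proof of Theorem 1

**Part (a).** The median of $b,a,c$ is $a$ for every $c$. By Lemma 1, $G_b^{a,c}=G_b$, and no other term of (6) involves $c$.

**Part (b).** Call a node $i$ *feasible* if $G_i=E(x)D_i(x)E(x)$ for some $x\in[0,q_{max}]$. This property depends only on the pairwise PMFs of $\mathbf X'$. An internal node is feasible with $x=q_i$, because $B_i=E_i$ and $D_i(q_i)=P_i$. By (a) and (7), a leaf is feasible exactly when it lies in $\mathcal L^{sub}$.

So we obtain $\mathcal T^{sub}_{T^*}$ by computing the cluster tree with Lemma 1 and choosing feasible centers in all possible ways. For any regular model, the output of this procedure contains that model's own tree. This proves the second assertion.

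**Part (c).** For each center $i$ of $\tilde T$, let $\tilde q_i$ be a value of $x$ that makes $i$ feasible. Put $\tilde q_i=0$ at the other nodes.

Suppose $i$ lies strictly between $j$ and $l$ in $\tilde T$. Then $i$ is a center, and its cluster lies on the cluster tree path joining the clusters of $j$ and $l$. So $\pi(i)$ lies on the path from $j$ to $l$ in $T^*$. It also lies on the paths from $i$ to $j$ and from $i$ to $l$, so it is the median. Therefore
$$G_i^{j,l}=G_i=E(\tilde q_i)\tilde P_iE(\tilde q_i).$$
Substitute $P_{r',s'}=E(\tilde q_r)\tilde P_{r,s}E(\tilde q_s)$ in (4) and cancel the channel matrices. This gives $\tilde P_{i,l}\tilde P_{j,l}^{-1}\tilde P_{j,i}=\tilde P_i$, which rearranges to (8).

**Part (d), inclusion.** Let $b\in\mathcal L^{sym}$ have parent $a$, with $B_b=E(x)\Pi$. Let $\sigma$ be the permutation of $\mathcal S$ with matrix $\Pi$. Then $X_b'$ is distributed as $\sigma(X_a)$ passed through $E(x)$, so $D_b(x)=\Pi P_a\Pi^T$. Lemma 1(ii) gives $G_b=E(x)D_b(x)E(x)$, and hence $b\in\mathcal L^{sub}$.

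**Part (d), necessity.** Suppose a model $(\tilde{\mathbf X},\tilde q)$ on $\tilde T$ explains $\mathbf X'$. Let $b$ be a promoted leaf, $a$ its parent in $T^*$, and $c$ a third node. For $z\in\mathbb R^k$, define the matrix
$$M(z)_{s,t}=\sum_r z_r\Pr(X_a'=s,\;X_b'=r,\;X_c'=t).$$
Suppose the three observations are independent given an $\mathcal S$-valued variable $W$. Then $W$ takes all $k$ values, because $P_{a',c'}$ has rank $k$. Moreover,
$$M(z)=P_{a'|W}\operatorname{diag}(z^TP_{b'|W})\,P_WP_{c'|W}^T.$$
Taking determinants and using (3), we get
$$\frac{\det M(z)}{\det P_{a',c'}}=\prod_{t=1}^k\,(z^TP_{b'|W})_t. \tag{9}$$
The median of $a,b,c$ is $a$ in $T^*$ and $b$ in $\tilde T$. So (9) holds in the true model with $W=X_a$, where $P_{b'|W}=B_b$. It also holds in the other model with $W=\tilde X_b$, where $P_{b'|W}=E(\tilde q_b)$.

The left side of (9) is the same polynomial in both models. By unique factorization, the two lists of linear factors agree up to order and scaling. The coefficients of each factor sum to one, so every scaling is trivial. Hence $B_b=E(\tilde q_b)\Pi$ for a permutation matrix $\Pi$, that is, $b\in\mathcal L^{sym}$.

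**Part (d), sufficiency.** Let $\tilde T\in\mathcal T^{sym}_{T^*}$. For each promoted leaf $b$ with parent $a$, write $B_b=E(x_b)\Pi_b$, let $\sigma_b$ be the permutation with matrix $\Pi_b$, and set
$$\tilde X_b=\sigma_b(X_a),\quad\tilde q_b=x_b,\qquad\qquad\tilde X_a=X_a',\quad\tilde q_a=0.$$
Leave all other variables and error probabilities unchanged.

The variables at the centers of $\tilde T$ are relabelings of the internal variables of $\mathbf X$, so they are Markov on the cluster tree. Given them, the remaining $\tilde X_i$ are independent, and the law of each depends only on the center of its cluster. Thus $\tilde{\mathbf X}$ is Markov on $\tilde T$.

Now pass $\tilde{\mathbf X}$ through fresh channels with error probabilities $\tilde q_i$. Given the internal variables of $\mathbf X$, the outputs are independent, and output $i$ is drawn from $X_{\pi(i)}$ through $B_i$. Indeed, its channel is $E(x_b)\Pi_b=B_b$ at a promoted leaf, is $E_a=B_a$ at that leaf's parent, and is unchanged elsewhere. The same description holds for $\mathbf X'$, so the two laws agree.

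Finally, all the new marginals are positive. Every edge keeps its length, except that each exchanged edge $\{a,b\}$ now has length $d_{a,a'}$. A stochastic matrix has determinant at most one in absolute value, so
$$0<e^{-2d_{a,a'}}=|\det P_{a'|a}|\,|\det P_{a|a'}|\le(1-q_a)^{k-1}.$$
The model is therefore regular when each such $q_a$ is positive. ∎

## D Proof of Theorem 2

All marginals are positive, $e^{-d_{1,2}}=4/\sqrt{55}$ and $e^{-d_{1,3}}=1/2$. So the assumptions hold. Using Lemma 1(i), we compute
$$B_2=\frac1{20}\begin{pmatrix}17&9\\3&11\end{pmatrix},\qquad P_{2'}=\frac1{20}\begin{pmatrix}13&0\\0&7\end{pmatrix},\qquad G_2^{1,3}=\frac12B_2B_2^T=\frac1{80}\begin{pmatrix}37&15\\15&13\end{pmatrix}.$$
Substitution in (6) gives
$$Q_2^{1,3}(x)=\tfrac14\left(x-\tfrac12\right)\left(x-\tfrac32\right)(O-2I).$$
The root $1/2$ is admissible, so $2\in\mathcal L^{sub}$ and the chain $1-2-3$ lies in $\mathcal T^{sub}_{T^*}$.

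Suppose that $\tilde{\mathbf X}$ is Markov on this chain and reproduces the pairwise PMFs with error probabilities $\tilde q_i\in[0,1]$. The matrices $P_{i',j'}$ are invertible. By (1), all $\tilde q_i<1$ and all pairwise PMF matrices of $\tilde{\mathbf X}$ are invertible, so its marginals are positive.

The computation in Lemma 1(i) therefore applies to this model, with median $2$. It gives $G_2^{1,3}=E(\tilde q_2)D_2(\tilde q_2)E(\tilde q_2)$. By (7), $\tilde q_2$ is a root of $Q_2^{1,3}$, and so $\tilde q_2=1/2$.

In this model, the second observation is thus an independent fair coin with probability $1/2$. This forces $\Pr(X_2'=2\mid X_1'=1)\ge1/4$. In the true model, however,
$$\Pr(X_2'=2\mid X_1'=1)=\frac9{10}\cdot\frac3{20}+\frac1{10}\cdot\frac{11}{20}=\frac{19}{100}<\frac14,$$
a contradiction. ∎
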